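\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Atypically frustrated graphs in hard-core and antiferromagnetic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative complexities describe graphs that are less frustrated than typical ones. We study the opposite deviations. Let $\rho_k$ be the independence ratio of random $k$-regular graphs. We prove that at most $N^{M-\delta N}$ graphs with $N$ vertices and $M$ edges have independence number below $\sum_x\rho_{\deg x}-\epsilon N$, where $\delta>0$ depends only on $\epsilon$ and $N$ is large. No coefficient $\rho_k$ can be increased. At bounded degree, the same holds for free energies of models with a positive semidefinite repulsion. It follows that the lower tail of the independence number has speed $N\ln N$ on random regular graphs of every degree $d\geq3$. On Erd\H{o}s-R\'enyi graphs with a fixed number of edges, we find the density at which the speed changes from $N$ to $N\ln N$ and, for large integer mean degree, the limiting rate at that point. The degree bound also holds simultaneously for all subgraphs of a sparse random graph.
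\end{abstract}

\section{Introduction}

The ground state of a disordered system can deviate from its typical value in two directions, which need not be comparable. Rivoire \cite{Riv04} proposed that the negative branch of the cavity complexity gives the exponentially small probabilities of samples that are {\it less} frustrated than usual. For the hard-core model on random regular graphs, he checked that this branch ends on the bipartite graphs. He left open the rest of the distribution, and suggested that large deviations could link typical-case and worst-case analysis.

For such a link one needs the samples that are {\it more} frustrated than usual. In the random energy model they are far rarer than exponential \cite{Riv04}. For the Sherrington-Kirkpatrick model in zero field, superexponential decay was predicted by Dotsenko, Franz and M\'ezard \cite{DFM} and follows from work of Talagrand \cite{Tal}; see \cite{CGKLM} for the other tail. On sparse graphs, the cavity method has been extended to large deviations \cite{Riv05} and applied to adversarial instances \cite{CZ}. Parisi and Rizzo \cite{PR} predicted superexponential decay for the $\pm J$ spin glass at fixed connectivity, and attributed it to local homogeneity. These results on sparse graphs are heuristic.

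The object of this paper is to determine how much frustration a sparse graph can acquire at exponential cost, for the hard-core model and for a class of antiferromagnets. The answer is given by random regular graphs. Outside a fraction $N^{-\delta N}$ of all sparse graphs, the vertices of degree $k$ contribute on average at least as much to the close-packing density as they do in a random $k$-regular graph. We use no spin symmetry and no hypothesis on replica symmetry breaking.

The closest rigorous result is due to Salez \cite{Sal}, building on Bayati, Gamarnik and Tetali \cite{BGT}. He showed that the limiting free energy is concave in the degree distribution. This gives our inequality for a {\it typical} graph with given degrees, and concentration bounds the failure probability by $e^{-c\epsilon^2N}$. Such a bound says nothing about graphs of larger exponential cost, for example graphs with a planted structure or arbitrary subgraphs of a random graph. For independent sets in {\it induced} subgraphs, uniform estimates that are sharp to leading order as the mean degree diverges were recently obtained by Wang and Zeng \cite{WZ}. On the worst-case side, Shearer's degree bound \cite{She} holds for every triangle-free graph, but at large degree its coefficients are half of ours.

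The proof runs the cavity construction backwards. From an atypical graph we remove a bounded group of vertices with similar surroundings, and we reconnect their neighbors. An interpolation in the manner of \cite{FL,ASS,Sal} shows that the group contributed at least as much as a small random regular graph. The difficulty is to find such groups while keeping the graph random enough to continue. For this we combine the pinning argument of \cite{Mon,RT}, used for typical random graphs in \cite{CP}, with Marton's coupling inequality \cite{Mar}. The resulting Proposition~\ref{prop:classes} is the main new ingredient.

The models and the degree bounds are presented in Sec.~\ref{sec:models}. In Sec.~\ref{sec:entropy} the bounds are reduced to a statement about ensembles of nearly maximal entropy. Sec.~\ref{sec:cavities} describes the cavities of such ensembles, and Sec.~\ref{sec:removal} completes the proof. The consequences for large deviations and for graph theory are drawn in Sec.~\ref{sec:extreme}. A convexity property needed there is proved in the appendix.

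\section{Random graphs and repulsive models}\label{sec:models}

Graphs are simple and have vertex set $[N]=\{1,\dots,N\}$, unless stated otherwise. The degree of $x$ is $d_x$. We write $\alpha(G)$ for the independence number, that is, the size of a densest hard-core packing. We write $E_q(G)$ for the least number of monochromatic edges in a $q$-coloring. The uniform random $k$-regular graph is $G_N^{(k)}$, with $N$ even, and a.a.s.\ means with probability tending to one.

A {\it repulsive model} consists of a finite set $S$, weights $\mu(s)>0$, and a positive semidefinite symmetric matrix $\kappa$ on $S$ with $\kappa(s,s)<1$. Its partition function is
\begin{equation}
Z(G)=\sum_{s\in S^N}\prod_x\mu(s_x)\prod_{xy\in G}\big(1-\kappa(s_x,s_y)\big).
\end{equation}
The Potts antiferromagnet has $\kappa(s,t)=(1-e^{-\beta})1_{s=t}$, and $\mu$ allows an arbitrary external field. The softened hard-core model has $S=\{0,1\}$, $\mu(s)=e^{\beta s}$ and $\kappa(s,t)=(1-e^{-\beta})st$. For these two models, with $\mu=1$ in the first, we have respectively
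\begin{equation}\label{eq:zeroT}
0\leq\frac{\ln Z}{\beta}+E_q\leq\frac{N\ln q}{\beta},\qquad
0\leq\frac{\ln Z}{\beta}-\alpha\leq\frac{N\ln2}{\beta}.
\end{equation}
The second relation holds because removing a particle from a violated edge never decreases $\sum_xs_x-\sum_{xy}s_xs_y$.

On $G_N^{(k)}$, the ratios $\ln Z/N$, $\alpha/N$ and $E_q/N$ converge in probability \cite{BGT,Sal}. We call the limits $f_k$, $\rho_k$ and $e_{q,k}$. One has $\rho_0=1$, $\rho_1=\rho_2=1/2$, and $\rho_k\sim2(\ln k)/k$ as $k\to\infty$ \cite{FrL}.

The number $f_k$ is also the limit of $\E\ln Z/N$ on the multigraph formed by $k$ independent uniform perfect matchings. For $k\leq1$ the two ensembles coincide. For $k=2$ both consist a.a.s.\ of $o(N)$ cycles, and so differ from a path by $o(N)$ edges. For $k\geq3$ the matchings are disjoint with probability bounded away from zero, and on this event their union is contiguous to $G_N^{(k)}$ \cite[Sec.~4]{Wor}. Since $\ln Z/N$ concentrates around its mean by Azuma's inequality, the claim follows. With Eq.~(\ref{eq:zeroT}), it shows that $\rho_k$ is nonincreasing and $e_{q,k}$ is nondecreasing in $k$.

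For fixed $c$ and $M\leq cN$, there are $N^Me^{O(N)}$ graphs with $M$ edges. The number of $k$-regular graphs is \cite{Wor}
\begin{equation}\label{eq:count}
\Theta(1)\,\frac{(kN-1)!!}{(k!)^N}=N^{kN/2}e^{O(N)}.
\end{equation}
Our main results should be compared with these counts.

\begin{theorem}\label{th:alpha}
For every $\epsilon>0$ there is $\delta>0$ such that, for all large $N$ and all $M$, at most $N^{M-\delta N}$ graphs with $M$ edges violate
\begin{equation}\label{eq:main}
\alpha(G)\geq\sum_x\rho_{d_x}-\epsilon N.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:Z}
Fix a repulsive model, an integer $d$ and $\epsilon>0$. There is $\delta>0$ such that, for all large $N$ and all $M$, at most $N^{M-\delta N}$ graphs with $M$ edges and maximum degree at most $d$ violate
\begin{equation}\label{eq:mainZ}
\ln Z(G)\geq\sum_xf_{d_x}-\epsilon N.
\end{equation}
The same holds with $(\ln Z,f_k)$ replaced by $(\alpha,\rho_k)$ or by $(-E_q,-e_{q,k})$.
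\end{theorem}

By Eq.~(\ref{eq:count}), typical $k$-regular graphs show that no coefficient can be increased. The scale $N\ln N$ of the gain is also the right one, since disjoint cliques violate Eq.~(\ref{eq:main}) and there are only $e^{O(N\ln N)}$ graphs of bounded degree.

\section{Frustration and entropy}\label{sec:entropy}

It is convenient to put the spins on half-edges. Fix an even integer $d\geq2$ and a finite set $\Omega$ of Euclidean vectors, with $0\in\Omega$ and $|v|^2\leq\theta$ for all $v\in\Omega$, where $0<\theta<1$. Fix also a finite set $\cA$ of {\it species}, and for each $a\in\cA$ a probability measure $w_a$ on $\Omega^d$. All constants may depend on these data.

A {\it sample} of size $N$ is a pair $\Gamma=(G,a)$. Here $G$ is a perfect matching of the half-edges $[N]\times[d]$, and $a\in\cA^N$. Loops and multiple edges are allowed, and $G(h)$ denotes the partner of $h$. We set
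\begin{equation}
Z(\Gamma)=\sum_{\sigma\in\Omega^{[N]\times[d]}}\prod_xw_{a_x}(\sigma_{x,1},\dots,\sigma_{x,d})\prod_{\{h,h'\}\in G}(1-\sigma_h\cdot\sigma_{h'}),
\end{equation}
and use the same formula for partial matchings. An isolated vertex contributes a factor $1$. Adding an edge changes $\ln Z$ by at most $B=-\ln(1-\theta)$.

For even $K$, take $K$ vertices of species $a$ and match each of the $d$ sets $[K]\times\{j\}$ uniformly and independently. Let $Kg_K(a)$ be the mean of $\ln Z$ for this sample, and put $g(a)=\liminf_Kg_K(a)$. Thus $|g(a)|\leq dB/2$.

The {\it deficit} $D$ of a random sample is the relative entropy of its law with respect to the uniform law on all samples of the same size.

\begin{theorem}\label{th:entropy}
For every $\epsilon>0$ there is $\delta>0$ such that, for all large $N$, every random sample of size $N$ with $D\leq\delta N\ln N$ satisfies
\begin{equation}
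\E\Big[\ln Z(\Gamma)-\sum_xg(a_x)\Big]\geq-\epsilon N.
\end{equation}
\end{theorem}

We first check that this implies the results of Sec.~\ref{sec:models}.

\begin{proof}[Proof of Theorem~\ref{th:Z}]
We may take $d$ even and normalize $\mu$ to be a probability measure. Write $\kappa(s,t)=v_s\cdot v_t$, and take $\Omega=\{0\}\cup\{v_s:s\in S\}$ and $\cA=\{0,\dots,d\}$. Let $w_k$ be the law of $(v_s,\dots,v_s,0,\dots,0)$, with $k$ copies of $v_s$ and $s$ drawn from $\mu$. By Sec.~\ref{sec:models}, $g(k)=f_k$.

A graph with $M$ edges and maximum degree at most $d$ is encoded as follows. Put $a_x=d_x$, realize the graph on the first $d_x$ half-edges of each vertex $x$, and match the other half-edges arbitrarily. This preserves $Z$, and different graphs give different samples. Since $n!\geq N^ne^{-N}$ for all $n$, each graph gives at least $(dN/2-M)!\geq N^{dN/2-M}e^{-N}$ samples. The total number of samples is $N^{dN/2}e^{O(N)}$.

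Suppose that more than $N^{M-\delta N}$ graphs violate Eq.~(\ref{eq:mainZ}). The uniform law on their encodings has $D\leq\delta N\ln N+O(N)$. For small $\delta$ this contradicts Theorem~\ref{th:entropy}. The statements for $\alpha$ and $E_q$ follow from Eq.~(\ref{eq:zeroT}) with a large fixed $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alpha}]
Choose $d$ with $\rho_d\leq\epsilon/2$. Let $V$ be the set of vertices of degree greater than $d$, and obtain $G_0$ by deleting all edges that meet $V$. Write $d^0_x$ for the degrees in $G_0$. Since $\rho_k$ is nonincreasing and $\rho_0=1$,
\begin{equation}\label{eq:trunc}
\alpha(G)\geq\alpha(G_0)-|V|,\qquad
\sum_x\rho_{d^0_x}\geq|V|+\sum_x\rho_{d_x}-\frac{\epsilon N}2.
\end{equation}
So if $G$ violates Eq.~(\ref{eq:main}), then $G_0$ violates it with $\epsilon/2$. By Theorem~\ref{th:Z}, there are at most $N^{M_0-\delta N}$ such graphs $G_0$ with $M_0$ edges. Each has at most $\binom{N^2}{M-M_0}\leq N^{M-M_0}e^N$ extensions to a graph with $M$ edges. Sum over $M_0\leq dN/2$ and halve $\delta$.
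\end{proof}

The proof of Theorem~\ref{th:entropy} uses entropy $H$, mutual information $I$ and relative entropy $\KL$, with their standard properties \cite{CK}. Norms of vectors and measures are $\ell^1$ norms. Pinsker's inequality then reads $\|P'-P\|^2\leq2\KL(P'\|P)$. We also use the bound
\begin{equation}\label{eq:DV}
\E_{P'}F\leq\KL(P'\|P)+\ln\E_Pe^F.
\end{equation}
Marton's inequality \cite{Mar} states that if $P$ is a product measure on $N$ coordinates, then any $P'$ can be coupled to $P$ with mean Hamming distance at most $\sqrt{N\,\KL(P'\|P)/2}$.

Finally, let $\xi_1,\dots,\xi_N$ be independent and let $V$ be any discrete random variable. Let $T$ be a random set, independent of $(V,\xi)$, that contains each index with probability $\eta$. Then
\begin{equation}\label{eq:erasure}
\sum_xI(V;\xi_x)\leq I(V;\xi),\qquad I(V;T,\xi_T)\leq\eta\,I(V;\xi).
\end{equation}
Indeed, for a fixed set $T$ the chain rule and independence give $I(V;\xi_T)\leq\sum_{x\in T}I(\xi_x;V,\xi_1,\dots,\xi_{x-1})$, with equality for $T=[N]$.

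\section{The cavities of an atypical sample}\label{sec:cavities}

In a uniform sample, the $d$ neighbors of a removed vertex are essentially independent random sites. In an atypical sample they may be correlated. We show that independence is restored by sorting vertices into classes, at an information cost that is {\it linear} in the deficit.

Fix $p\in(0,1)$ and an integer $r\geq1$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables of mean $p$, independent of $\Gamma$, and call $x$ {\it erased} if $\xi_x=1$. Let $\Gamma^\xi$ be obtained by deleting all edges with an erased end. We write $\langle\cdot\rangle_\xi$ for its Gibbs measure, with the spins at erased vertices reset to $0$.

Draw $r$ independent replicas from this measure, and put $X_h=(\sigma^1_h,\dots,\sigma^r_h)$. The view from a vertex $x$ is
\begin{equation}
Y_x=(X_{G(x,1)},\dots,X_{G(x,d)})\in\cY=(\Omega^r)^d\qquad\text{if }\xi_x=1,
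\end{equation}
and $Y_x=*$ otherwise. It takes at most $Q=|\cY|+1$ values. Let $e(y)$ be the unit mass at $y\in\cY$, with $e(*)=0$. For $C\subset[N]$ put $\lambda_C(Y)=\sum_{x\in C}e(Y_x)$.

A nonzero measure $\lambda$ on $\cY$ can be written $\|\lambda\|\nu$, where $\nu$ is a probability measure with marginals $\nu_1,\dots,\nu_d$. Define
\begin{equation}
\cor(\lambda)=\|\lambda\|\;\|\nu-\nu_1\otimes\dots\otimes\nu_d\|,\qquad\cor(0)=0.
\end{equation}
This function is homogeneous of degree one. It is $(2d+2)$-Lipschitz, because $\|\lambda\|\,\|\nu-\nu'\|\leq2\|\lambda-\lambda'\|$ and $\|\otimes_j\nu_j-\otimes_j\nu'_j\|\leq d\|\nu-\nu'\|$.

\begin{proposition}\label{prop:classes}
Given $p$, $r$ and $\gamma>0$, there are $\eta,A,\delta_0>0$ such that the following holds for all large $N$. Let $\Gamma$ be a random sample with $D\leq\delta_0N\ln N$. One can construct, jointly with $\Gamma$, a set $U\subset[N]$ and a partition $\cP$ of $U$ such that:
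\begin{itemize}
\item[(i)] $U$ is independent of $\Gamma$, and contains each vertex independently with probability $\eta p$;
\item[(ii)] $\cP$ has at most $J=e^{A(1+D/N)}\leq N^{1/10}$ classes, and the species is constant on each class;
\item[(iii)] if $(\xi,X)$ is drawn independently of $(U,\cP)$ given $\Gamma$, then
\begin{equation}
\E\sum_{C\in\cP}\cor(\lambda_C(Y))\leq\gamma\,\eta pN.
\end{equation}
\end{itemize}
\end{proposition}

The classes will be defined by the views in $L$ auxiliary draws, where
\begin{equation}
L=\lceil A_0(1+D/N)\rceil,\qquad A=\ln|\cA|+(A_0+1)\ln Q,\qquad\delta_0=\frac1{20A}.
\end{equation}
The constants $\eta$ and $A_0$ are chosen at the end. For large $N$ we have $|\cA|Q^L\leq J\leq N^{1/10}$ and $L=O(\ln N)$. All error terms below are uniform in the law of $\Gamma$.

\subsection{Pinning}\label{sec:pinning}

In this subsection $\Gamma$ is fixed. Let $\zeta\in\{0,1,?\}^N$ reveal each $\xi_x$ independently with probability $\eta$. Its law is a product measure that does not depend on $\Gamma$.

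Put $n=\lceil\sqrt N\rceil$. Independently of everything else, draw $k$ uniformly from $\{0,\dots,n-1\}$ and $s=(s_1,\dots,s_n)$ uniformly from $[N]^n$. The {\it pins} are
\[
z=(k,s_1,\dots,s_k,Y_{s_1},\dots,Y_{s_k}).
\]
We claim that, for $\mathcal F=z$ and for $\mathcal F=(z,\zeta)$,
\begin{align}
I(z;\xi,X,\zeta)&\leq n\ln Q,\label{eq:pin1}\\
\frac1N\sum_xI(Y_x;\zeta\mid z)&\leq\eta\ln Q,\label{eq:pin2}\\
\frac1{N^2}\sum_{x,x'}I(Y_x;Y_{x'}\mid\mathcal F)&\leq\frac{\ln Q}n.\label{eq:pin3}
\end{align}
The first bound holds because at most $n$ views are recorded, at independent positions. By the chain rule, the left side of the second equals $n^{-1}I(Y_{s_1},\dots,Y_{s_n};\zeta\mid s)$, and Eq.~(\ref{eq:erasure}) applies. In the third, the average over $x'$ equals $n^{-1}I(Y_x;Y_{s_1},\dots,Y_{s_n}\mid s)$, further conditioned on $\zeta$ when $\mathcal F=(z,\zeta)$.

Let $\cP$ be a random family of at most $N^{1/10}$ disjoint sets, independent of $Y$ given $\mathcal F$. For each $y\in\cY$, Eq.~(\ref{eq:pin3}) and Pinsker's inequality give
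\[
\E\sum_{x,x'}\big|\mathrm{Cov}(1_{Y_x=y},1_{Y_{x'}=y}\mid\mathcal F)\big|\leq N^2\sqrt{(\ln Q)/n}.
\]
By Cauchy-Schwarz over the classes,
\begin{equation}\label{eq:lln}
\E\sum_{C\in\cP}\Big\|\lambda_C(Y)-\sum_{x\in C}\E[e(Y_x)\mid\mathcal F]\Big\|=O(N^{1+1/20-1/8})=o(N).
\end{equation}

We now compare the two conditional means. Write $\E[e(Y_x)\mid z]=p_xm_x$, where $p_x=\Prob(\xi_x=1\mid z)$ and $m_x$ is the law of $Y_x$ given $z$ and $\xi_x=1$. If $p_x=0$, let $m_x$ be any probability measure. Equations~(\ref{eq:erasure}) and (\ref{eq:pin1}) and Pinsker's inequality give
\begin{equation}\label{eq:px}
\E\sum_x|p_x-p|=O(\sqrt{Nn})=o(N).
\end{equation}
Put $m'_x=\E[e(Y_x)\mid z,\zeta]$. The decision to reveal $\xi_x$ is independent of $(Y,z,\zeta_{-x})$, where $\zeta_{-x}$ omits coordinate $x$. On the event $\zeta_x=1$, therefore, $m'_x$ is the law of $Y_x$ given $z$, $\zeta_{-x}$ and $\xi_x=1$. Since $\xi_x$ is a function of $Y_x$,
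\[
\E\big[1_{\zeta_x=1}\KL(m'_x\|m_x)\big]=\eta\,I(Y_x;\zeta_{-x}\mid z,\xi_x)\leq\eta\,I(Y_x;\zeta\mid z).
\]
Summing over $x$ and using Eq.~(\ref{eq:pin2}), Pinsker and Cauchy-Schwarz, we obtain
\begin{equation}\label{eq:stable}
\E\sum_{x:\,\zeta_x=1}\|m'_x-m_x\|\leq\sqrt{\eta pN\cdot2\eta^2N\ln Q}\leq\eta N\sqrt{2\eta\ln Q}.
\end{equation}

\subsection{Many draws with common cavities}

Still for fixed $\Gamma$, apply Marton's inequality to the law of $\zeta$ given $z$, for each value of $z$. This produces a variable $\zeta^0$, drawn given $(z,\zeta)$ and conditionally independent of $(\xi,X)$. It has the same law as $\zeta$ and is {\it independent of $z$}. By Eq.~(\ref{eq:pin1}),
\begin{equation}\label{eq:hamming}
\E\,|\{x:\zeta^0_x\neq\zeta_x\}|=O(N^{3/4}).
\end{equation}

Now let $\Gamma$ be random. Draw $\zeta^0$ first, independently of $\Gamma$. Given $(\Gamma,\zeta^0)$, draw $L$ independent copies $(z^\ell,\zeta^\ell,\xi^\ell,X^\ell)$ of the other variables, and let $Y^\ell$ be the corresponding views. Set
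\[
U=\{x:\zeta^0_x=1\},\qquad U'=\{x:\zeta^0_x=\zeta^1_x=\dots=\zeta^L_x=1\}.
\]
The vertices of $U'$ are erased in all $L$ draws, and $\E|U\setminus U'|=o(N)$ by Eq.~(\ref{eq:hamming}). For $1\leq\ell\leq L$, let $\cP_\ell$ partition $U$ according to the value of $(a_x,Y^1_x,\dots,Y^{\ell-1}_x)$. Properties (i) and (ii) hold for each of these partitions.

Fix $\ell$. Draw one more family of views $Y$ from its conditional law given $\Gamma$ and $z=z^\ell$, independently of the rest. Given $\Gamma$, the pins $z^\ell$ are independent of $\zeta^0$ and of the other draws. So $Y$ is independent of $(U,\cP_\ell)$ given $\Gamma$, as required in (iii).

The partition $\cP_\ell$ is independent of $Y$ given $(\Gamma,z^\ell)$. It is also independent of $Y^\ell$ given $(\Gamma,z^\ell,\zeta^\ell)$. We can thus apply Eq.~(\ref{eq:lln}) twice. Together with Eq.~(\ref{eq:px}), it replaces $\lambda_C(Y)$ by $p\sum_{x\in C}m_x$ and $\lambda_C(Y^\ell)$ by $\sum_{x\in C}m'_x$, with a total mean error $o(N)$. Here $m_x$ and $m'_x$ are evaluated at $(z^\ell,\zeta^\ell)$. By Eq.~(\ref{eq:stable}) and $\E|U\setminus U'|=o(N)$,
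\begin{equation}\label{eq:transfer}
\E\sum_{C\in\cP_\ell}\big\|\lambda_C(Y)-p\,\lambda_{C\cap U'}(Y^\ell)\big\|\leq\eta pN\sqrt{2\eta\ln Q}+o(N).
\end{equation}

\subsection{The entropy cost of correlations}

Given all the variables above, choose $x$ uniformly in $U'$, and let $\hat H$ denote entropy with respect to this choice. Write $Y_{x,j}$ for the $j$th coordinate of a view. Define
\begin{align*}
T&=\sum_{j=1}^d\hat H(Y^{\leq L}_{x,j}\mid a_x)-\hat H(Y^{\leq L}_x\mid a_x),\\
T_\ell&=\sum_{j=1}^d\hat H(Y^\ell_{x,j}\mid a_x,Y^{<\ell}_x)-\hat H(Y^\ell_x\mid a_x,Y^{<\ell}_x),
\end{align*}
with value $0$ if $U'$ is empty. The chain rule gives $T\geq\sum_\ell T_\ell$. Moreover, $T_\ell$ is the average over classes of the relative entropy of the empirical law of $Y^\ell$ with respect to the product of its marginals. Hence
\begin{equation}\label{eq:pinsker}
\sum_{C\in\cP_\ell}\cor(\lambda_{C\cap U'}(Y^\ell))\leq|U'|\sqrt{2T_\ell}.
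\end{equation}
We claim that
\begin{equation}\label{eq:budget}
\E\big[|U'|\,T\big]\leq D+o(N).
\end{equation}

Let $P'$ be the joint law of $\Gamma$, $\boldsymbol\zeta=(\zeta^0,\dots,\zeta^L)$ and $\mathbf X=(X^1,\dots,X^L)$. We compare it with a reference law $P$. Under $P$, the sample is uniform, and $\boldsymbol\zeta$ has its true law but is independent of the sample. The $X^\ell$ are then drawn independently, each from the law of $X$ given $\Gamma$ and $\zeta=\zeta^\ell$ in Sec.~\ref{sec:pinning}. By the chain rule,
\[
\KL(P'\|P)=D+I(\Gamma;\boldsymbol\zeta)+\sum_\ell I(X^\ell;\zeta^0\mid\Gamma,\zeta^\ell).
\]
Since $\zeta^0$ is independent of $\Gamma$, the second term is at most $\sum_\ell H(\zeta^\ell\mid\zeta^0)$. This is $O(LN^{3/4}\ln N)$, by Eq.~(\ref{eq:hamming}) and Fano's inequality in each coordinate. Each term of the last sum is at most $I(X^\ell;z^\ell\mid\Gamma,\zeta^\ell)\leq n\ln Q$, by data processing and Eq.~(\ref{eq:pin1}). Thus $\KL(P'\|P)\leq D+o(N)$.

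Under $P$, condition on $a$, $\boldsymbol\zeta$, $\mathbf X$ and the edges with no end in $U'$. The other edges were deleted in every draw, so they still form a uniform matching of the remaining half-edges. This matching is invariant in law under permutations of $U'\times[d]$, and $\mathbf X$ is identically $0$ on that set. It follows that the word $(\mathbf X_{G(h)})_{h\in U'\times[d]}$ is exchangeable.

A given word therefore has probability at most the inverse of its number of rearrangements. If its letter frequencies are $\pi$, this is at most
\[
(dN+1)^Je^{-d|U'|H(\pi)}\leq(dN+1)^J\exp\Big[-|U'|\sum_j\hat H(Y^{\leq L}_{x,j}\mid a_x)\Big],
\]
by the usual bound on multinomial coefficients and concavity of entropy. There are at most $(N+1)^J$ possible empirical laws of $(a_x,Y_x^{\leq L})$. Each is realized by at most $\exp[|U'|\hat H(Y^{\leq L}_x\mid a_x)]$ words. Hence
\[
\E_Pe^{|U'|T}\leq(dN+1)^{2J}=e^{o(N)},
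\]
and Eq.~(\ref{eq:DV}) proves Eq.~(\ref{eq:budget}).

For large $N$ there is consequently a nonrandom $\ell$ with $\E[|U'|T_\ell]\leq(D+N)/L\leq N/A_0$. For this $\ell$, the right side of Eq.~(\ref{eq:pinsker}) has mean at most $N\sqrt{2\eta/A_0}$. By Eq.~(\ref{eq:transfer}) and the properties of $\cor$,
\[
\E\sum_{C\in\cP_\ell}\cor(\lambda_C(Y))\leq\eta pN\Big[\sqrt{\frac2{\eta A_0}}+(2d+2)\sqrt{2\eta\ln Q}+o(1)\Big].
\]
Choose $\eta$ small and then $A_0$ large, and take $\cP=\cP_\ell$. This proves Proposition~\ref{prop:classes}.\qed

\section{Removing vertices}\label{sec:removal}

\subsection{The interpolation step}

Let $\langle\cdot\rangle$ be any probability measure on finitely many spins $\sigma_h\in\Omega$. Let $K$ be even, and let $\mathbf h=(h_{kj})_{k\leq K,\,j\leq d}$ be an array of indices, possibly with repetitions. We compare two operations: attaching $K$ new vertices of species $a$ to the rows of $\mathbf h$, and pairing up the entries of each column. The difference between the two shifts of $\ln Z$ is
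\begin{equation}\label{eq:shift}
S_a(\mathbf h)=\ln\Big\langle\prod_{k=1}^KW_a(\sigma_{h_{k1}},\dots,\sigma_{h_{kd}})\Big\rangle
-\ln\Big\langle\prod_{j=1}^d\prod_{k=1}^{K/2}(1-\sigma_{h_{2k-1,j}}\cdot\sigma_{h_{2k,j}})\Big\rangle,
\end{equation}
where $W_a(t_1,\dots,t_d)=\sum_{v\in\Omega^d}w_a(v)\prod_j(1-v_j\cdot t_j)$. The following bound is of a standard kind \cite{FL,ASS}. Its proof adapts the random walk argument of Salez \cite{Sal}.

\begin{lemma}\label{lem:interp}
Suppose that the $h_{kj}$ are independent, and that the law $\pi_j$ of $h_{kj}$ does not depend on $k$. Then $\E S_a(\mathbf h)\geq Kg_K(a)-C_0K^{2/3}$, where $C_0$ depends only on $d$ and $B$.
\end{lemma}

\begin{proof}
We may assume that $K$ is large. Adjoin $K$ new vertices with independent spins of law $w_a$. We treat one column $j$ at a time, conditionally on the edges of the other columns.

Let $F(i,o,b)$ be the mean logarithm of the partition function when column $j$ has the following edges. There are $i$ inner edges, which form a uniform partial matching of the $K$ new half-edges of that column. There are $b$ cross edges, which join distinct, uniformly chosen unmatched new half-edges to independent indices of law $\pi_j$. There are $o$ outer edges, whose ends are independent with law $\pi_j$.

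Fix such a configuration with $n=K-2i-b\geq2$ free new half-edges. Let $u$ be the uniform law on these half-edges, and $\langle\cdot\rangle'$ the current Gibbs measure. Adding an edge $\{h,h'\}$ changes the logarithm by
\[
\Lambda(h,h')=\ln\big(1-\langle\sigma_h\cdot\sigma_{h'}\rangle'\big)=-\sum_{t\geq1}\frac1t\big(\langle\sigma_h\cdot\sigma_{h'}\rangle'\big)^t.
\]
By the Schur product theorem, this kernel is negative semidefinite. Hence $2\Lambda(u,\pi_j)\geq\Lambda(u,u)+\Lambda(\pi_j,\pi_j)$. Requiring the two ends of an inner edge to be distinct changes $\Lambda(u,u)$ by at most $2B/n$. Averaging over the configuration gives
\begin{equation}\label{eq:walk}
F(i,o,b+1)\geq\tfrac12F(i+1,o,b)+\tfrac12F(i,o+1,b)-B/n.
\end{equation}

Put $m=\lceil K^{2/3}\rceil$ and start from $(0,0,K-2m)$. At each step, decrease $b$ by one and increase $i$ or $o$ according to a fair coin. Stop when $b=0$ or $|i-o|=m$. At every step Eq.~(\ref{eq:walk}) applies with $n\geq m$. By Kolmogorov's inequality, $|i-o|$ reaches $m$ with probability at most $K/m^2$. If it does not, the final triple is $2m$ edges away from $(K/2,K/2,0)$. In all cases it is at most $2K$ edges away. Therefore
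\[
F(0,0,K)\geq F(K/2,K/2,0)-B\big(4m+K/m+2K^2/m^2\big).
\]
Once all $d$ columns have been treated, the new vertices are disconnected from the old spins. They contribute $Kg_K(a)$, and the outer edges give the second logarithm in Eq.~(\ref{eq:shift}).
\end{proof}

\subsection{The combinatorial step}

Fix $\epsilon\in(0,1)$, and $p\in(0,1)$ with $pdB\leq\epsilon$. Define
\begin{equation}
\Phi(\Gamma)=\E_\xi\ln Z(\Gamma^\xi)-\sum_xg(a_x).
\end{equation}

\begin{proposition}\label{prop:step}
There are an even integer $K$ and constants $A',\delta_1>0$ such that the following holds for all large $N$. For every random sample $\Gamma$ of size $N$ with $D\leq\delta_1N\ln N$, there is a random sample $\Gamma'$ of size $N-K$, with deficit $D'$, such that
\begin{equation}
D'\leq D+A'(1+D/N),\qquad\E\Phi(\Gamma)\geq\E\Phi(\Gamma')-3\epsilon K.
\end{equation}
\end{proposition}

\begin{proof}
{\it Constants.} Choose $K$ such that $Kg_K(a)-C_0K^{2/3}\geq K(g(a)-\epsilon)+2$ for all $a$. Using the measure $\langle\cdot\rangle_\xi$ in Eq.~(\ref{eq:shift}), put
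\[
\Psi_{a,\xi}(\mathbf h)=S_a(\mathbf h)-K(g(a)-\epsilon).
\]
Under the hypothesis of Lemma~\ref{lem:interp}, this quantity has mean at least $2$.

Both brackets in Eq.~(\ref{eq:shift}) lie in $[e^{-dKB},e^{dKB}]$. Approximate the logarithm on this interval within $1/2$ by a polynomial, of degree $r\geq1$ say. A power of a bracket is an average over replicas. There are therefore functions $\phi_a:\cY^K\to\mathbb R$, independent of $N$, $\Gamma$ and $\xi$, such that
\begin{equation}\label{eq:poly}
\big|\Psi_{a,\xi}(\mathbf h)-\big\langle\phi_a\big((X_{h_{kj}})_{k,j}\big)\big\rangle_\xi\big|\leq1
\end{equation}
for every array $\mathbf h$. Let $C_1>0$ bound all $|\phi_a|$. Apply Proposition~\ref{prop:classes} with this $r$ and with $\gamma=\epsilon p^K/(4C_1)$. The constant $\delta_1\leq\delta_0$ is chosen last.

{\it Construction.} If $|U|\geq\eta pN/2$, choose a class $C\in\cP$ with probability $|C|/|U|$, and then $x_1,\dots,x_K$ independently and uniformly in $C$. Otherwise choose them independently and uniformly in $[N]$.

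If these vertices are distinct, link $(x_{2k-1},j)$ to $(x_{2k},j)$ for all $k\leq K/2$ and $j\leq d$. The links and the edges of $G$ form paths and cycles. The ends of the paths are exactly the half-edges of the other $N-K$ vertices. Match the two ends of each path, delete $x_1,\dots,x_K$, and relabel the remaining vertices in increasing order. This defines $\Gamma'$. If the $x_k$ are not distinct, perform the same operation on the vertices $1,\dots,K$.

{\it Deficit.} For any fixed tuple, the operation maps a uniform sample to a uniform sample, because it commutes with permutations of the surviving half-edges. Given $(\Gamma,\cP)$ with $|U|\geq\eta pN/2$, the relative entropy of the tuple with respect to the uniform law on $[N]^K$ is
\[
K\ln\frac N{|U|}+(K-1)\sum_{C\in\cP}\frac{|C|}{|U|}\ln\frac{|U|}{|C|}\leq K\ln\frac{2J}{\eta p}.
\]
For smaller $U$ it is zero. Convexity, the chain rule and data processing give $D'\leq D+K\ln(2J/(\eta p))$. This is the first assertion.

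{\it Degenerate choices.} Call the choice {\it good} if $|U|\geq\eta pN/2$, the $x_k$ are distinct, and no edge has both ends among them. The first condition fails with probability $o(1)$. When it holds, two of the $x_k$ are equal or adjacent with probability at most $K^2(d+1)J/|U|=o(1)$.

It remains to bound the number $\mathcal L$ of loops. In a uniform sample, $k$ given disjoint pairs are all matched with probability $\prod_{i<k}(dN-2i-1)^{-1}\leq(2e/(dN))^k$. Hence $\E\binom{\mathcal L}k\leq(ed)^k/k!$ and $\E(1+N)^{\mathcal L}\leq e^{edN}$. By Eq.~(\ref{eq:DV}), our sample has $\E\mathcal L\leq(D+edN)/\ln N$. By property (i), each $x_k$ is uniform and independent of $\Gamma$. So the choice is good except with probability at most $K\delta_1+o(1)$.

{\it Free energy.} Let $a$ be the species of the chosen class, and put $h_{kj}=G(x_k,j)$. Suppose that the choice is good, and consider a $\xi$ that erases all the $x_k$. Restoring these vertices multiplies $Z(\Gamma^\xi)$ by the first bracket of Eq.~(\ref{eq:shift}). Inserting instead the new edges of $\Gamma'$ multiplies it by the second. In both cases an edge towards an erased vertex is correctly ignored, since the spin there is $0$. Also, conditioning on no $x_k$ being erased changes $\E_\xi\ln Z(\Gamma^\xi)$ by at most $pdBK\leq\epsilon K$. For a good choice, therefore,
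\begin{equation}\label{eq:good}
\Phi(\Gamma)-\Phi(\Gamma')\geq V-2\epsilon K,\qquad
V=p^{-K}\,\E_\xi\big[\xi_{x_1}\cdots\xi_{x_K}\Psi_{a,\xi}(\mathbf h)\big].
\end{equation}
We define $V$ by this formula whenever $|U|\geq\eta pN/2$, and put $V=0$ otherwise.

Fix $\Gamma$, $C$ and $\xi$, and suppose that the set $C_\xi$ of erased vertices of $C$ is not empty. Let $\bar\Psi$ be the mean of $\Psi_{a,\xi}(\mathbf h)$ when the $x_k$ are independent and uniform in $C_\xi$. Put $\nu=\lambda_C(Y)/|C_\xi|$. By Eq.~(\ref{eq:poly}),
\[
\bar\Psi\geq\Big\langle\int\phi_a\,d\nu^{\otimes K}\Big\rangle_\xi-1.
\]
Replacing $\nu$ by $\nu_1\otimes\dots\otimes\nu_d$ changes the integral by at most $KC_1\cor(\lambda_C(Y))/|C_\xi|$. The replacement amounts to drawing all the $h_{kj}$ independently, with $h_{kj}$ uniform in $\{G(x,j):x\in C_\xi\}$. By Eq.~(\ref{eq:poly}) and Lemma~\ref{lem:interp}, the bracket is then at least $1$. Hence
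\[
\bar\Psi\geq-KC_1\big\langle\cor(\lambda_C(Y))\big\rangle_\xi\,/\,|C_\xi|.
\]
In $\E V$, this term has weight $(|C|/|U|)\,(|C_\xi|/(p|C|))^K\leq p^{-K}|C_\xi|/|U|$. Property (iii) now gives
\[
\E V\geq-2\gamma KC_1p^{-K}=-\epsilon K/2.
\]

For every choice, $|\Phi(\Gamma)-\Phi(\Gamma')|\leq2dBK$ and $|V|\leq p^{-K}K(2dB+1)$. These bounds do not depend on $\delta_1$. For small $\delta_1$ and large $N$, the choices that are not good thus cost at most $\epsilon K/2$ when Eq.~(\ref{eq:good}) is averaged. This proves the second assertion.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
Apply Proposition~\ref{prop:step} repeatedly, as long as the current size is at least $\epsilon N$. The successive deficits satisfy
\begin{equation}
D_{i+1}+N\leq\Big(1+\frac{A'}{\epsilon N}\Big)(D_i+N).
\end{equation}
There are at most $N$ steps, so $D_i\leq e^{A'/\epsilon}(D+N)$. This is where the linear cost in Proposition~\ref{prop:classes} is needed. With $\delta=\frac12\delta_1\epsilon e^{-A'/\epsilon}$ and $N$ large, we get $D_i\leq\delta_1\epsilon N\ln(\epsilon N)$. By induction, every step is allowed.

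The last sample has $|\Phi|\leq dB\epsilon N$. Hence $\E\Phi(\Gamma)\geq-(3+dB)\epsilon N$. Finally, $|\ln Z(\Gamma)-\E_\xi\ln Z(\Gamma^\xi)|\leq pdBN\leq\epsilon N$. The theorem follows on rescaling $\epsilon$.
\end{proof}

\section{Extremely frustrated samples}\label{sec:extreme}

\subsection{Random regular graphs}

On a Bethe lattice, the two tails of the close-packing density have different speeds.

\begin{corollary}\label{cor:regular}
Let $d\geq3$ and $G=G_N^{(d)}$. For fixed $\rho$,
\begin{align*}
\Prob(\alpha(G)\leq\rho N)&=e^{-\Theta(N\ln N)}&&\text{if }\ 1/(d+1)<\rho<\rho_d,\\
\Prob(\alpha(G)\geq\rho N)&=e^{-\Theta(N)}&&\text{if }\ \rho_d<\rho\leq1/2.
\end{align*}
For every fixed $y<0$ and every repulsive model,
\begin{equation}\label{eq:negative}
\frac1N\ln\E\,e^{y\alpha(G)}\to y\rho_d,\qquad\frac1N\ln\E\,Z(G)^y\to yf_d.
\end{equation}
\end{corollary}

\begin{proof}
In the first line, the upper bound follows from Theorem~\ref{th:alpha} and Eq.~(\ref{eq:count}). For the lower bound a single graph suffices: take disjoint copies of $K_{d+1}$ and one $d$-regular graph of bounded size. The second line is classical. It follows from Azuma's inequality and from the probability $2^{-(d/2-1)N+o(N)}$ of being bipartite \cite{Riv04,Wor}.

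In Eq.~(\ref{eq:negative}), typical graphs give the lower bounds. The exceptional graphs of Theorem~\ref{th:Z} contribute at most $N^{-\delta N}e^{O(N)}$ to the means, which gives the upper bounds.
\end{proof}

Equation~(\ref{eq:negative}) is the analog, for repulsive models in an arbitrary field, of the prediction made in \cite{PR} for negative replica numbers.

\subsection{Erd\H{o}s-R\'enyi graphs}

Let $G_{N,M}$ be uniform among graphs with $M$ edges. Its degrees can be rearranged at exponential cost, so the lower tail can now have a finite rate. We determine where this branch ends. Let $\rho_*$ be the lower convex envelope of the sequence $(\rho_k)$,
\begin{equation}
\rho_*(c)=\inf\Big\{\sum_k\nu_k\rho_k:\ \sum_kk\nu_k=c\Big\},
\end{equation}
where $\nu$ ranges over finitely supported probability measures on the nonnegative integers. Being convex, $\rho_*$ is continuous for $c>0$.

\begin{theorem}\label{th:ER}
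Fix $c>0$. Let $M=\lfloor cN/2\rfloor$ and $P_N(\rho)=\Prob(\alpha(G_{N,M})\leq\rho N)$.
\begin{itemize}
\item[(a)] If $\rho>\rho_*(c)$, then $P_N(\rho)\geq e^{-O(N)}$.
\item[(b)] If $\rho<\rho_*(c)$, then $P_N(\rho)\leq N^{-\delta N}$ for some $\delta>0$ and all large $N$.
\item[(c)] If $c=d$ is a sufficiently large integer, then $\rho_*(d)=\rho_d$ and, along even $N$,
\begin{equation}\label{eq:terminal}
\lim_{\rho\downarrow\rho_d}\ \limsup_{N\to\infty}\frac1N\ln P_N(\rho)=\ln\frac{d^de^{-d}}{d!}.
\end{equation}
The same holds with $\liminf$ in place of $\limsup$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose a finitely supported $\nu$ with mean slightly below $c$ and $\sum_k\nu_k\rho_k<\rho$. Split all but $O(1)$ vertices into blocks of even sizes $\nu_kN+O(1)$, and put a typical $k$-regular graph on block $k$. By Eq.~(\ref{eq:count}), this gives $N^{M'}e^{O(N)}$ graphs with $\alpha\leq\rho N$, all with the same number $M'\leq M$ of edges. The claim follows for $G_{N,M'}$. Adding random edges cannot increase $\alpha$, so it follows for $G_{N,M}$.

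(b) Every graph with $M$ edges has $\sum_x\rho_{d_x}\geq N\rho_*(2M/N)$. Apply Theorem~\ref{th:alpha}.

(c) We show in the appendix that, for large $d$, there are $s\in\mathbb R$ and $b>0$ such that
\begin{equation}\label{eq:exposed}
\rho_k\geq\rho_d+s(k-d)+b|k-d|\qquad\text{for all integers }k\geq0.
\end{equation}
In particular, $\rho_*(d)=\rho_d$. By Eq.~(\ref{eq:count}) and Stirling's formula, $G_{N,M}$ is $d$-regular with probability $(d^de^{-d}/d!)^Ne^{o(N)}$. Given this event, $\alpha/N\to\rho_d$ in probability. This proves the lower bound.

Conversely, suppose that a graph has $\alpha\leq(\rho_d+\epsilon)N$ and satisfies Eq.~(\ref{eq:main}). By Eq.~(\ref{eq:exposed}), it has $\sum_x|d_x-d|\leq m$, where $m=\lfloor2\epsilon N/b\rfloor$. There are at most $2^m\binom{N+m}m$ such degree sequences, a number whose exponential rate vanishes with $\epsilon$. Each sequence is realized by at most
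\[
\frac{(dN-1)!!}{\prod_xd_x!}\leq\frac{(dN-1)!!}{(d!)^N}
\]
graphs, by log-convexity of the factorial. The graphs that violate Eq.~(\ref{eq:main}) are negligible by Theorem~\ref{th:alpha}. Letting $\epsilon\to0$ gives the upper bound.
\end{proof}

In \cite{Riv04}, the rate at the least frustrated end of the regular ensemble is the rate of being bipartite. Equation~(\ref{eq:terminal}) is a counterpart at the other end: for large integer mean degree, the rate at which the Erd\H{o}s-R\'enyi branch stops is the rate of being regular. Some restriction on $d$ is necessary, since $\rho_1=\rho_2$ and $\rho_k\to0$ imply $\rho_*(2)<\rho_2$.

\subsection{Consequences for graph theory}

Our bounds are small enough to survive a union bound over all subgraphs. They therefore apply when an adversary inspects a random graph and deletes any vertices and edges. Let $G(N,c/N)$ contain each edge independently with probability $c/N$.

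\begin{corollary}\label{cor:sub}
(a) For every $\epsilon>0$ there is $\delta'>0$ such that, if $c\leq N^{\delta'}$, then a.a.s.\ every subgraph $H$ of $G(N,c/N)$ satisfies
\[
\alpha(H)\geq\sum_{x\in V(H)}\rho_{\deg_Hx}-\epsilon N.
\]
(b) Let $c$ and $d\geq3$ be fixed, and suppose that $G_N^{(d)}$ is a.a.s.\ $q$-colorable. Then a.a.s.\ every subgraph of $G(N,c/N)$ with maximum degree at most $d$ is $(q+3)$-colorable.
\end{corollary}

\begin{proof}
Adding isolated vertices, we may assume that all subgraphs are spanning. The mean number of exceptional graphs of Theorem~\ref{th:Z} contained in $G(N,c/N)$ is at most
\[
\sum_{M\leq dN/2}N^{M-\delta N}(c/N)^M,
\]
which tends to zero if $c\leq N^{\delta/d}$. Together with the truncation in Eq.~(\ref{eq:trunc}), this proves (a).

In (b), we have $e_{q,k}=0$ for all $k\leq d$. So a.a.s.\ every subgraph of maximum degree at most $d$ has a $q$-coloring with at most $\epsilon N$ monochromatic edges. Uncolor one end of each such edge. For small $\epsilon$, a.a.s.\ every set of $t\leq\epsilon N$ vertices of $G(N,c/N)$ spans fewer than $3t/2$ edges. Indeed, the union bound for failure is $\sum_{1\leq t\leq\epsilon N}(C\sqrt{t/N})^t=o(1)$, with $C$ depending only on $c$. The uncolored vertices thus induce a $2$-degenerate graph, and three new colors suffice for them.
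\end{proof}

By \cite{FrL}, one can take $q\sim d/(2\ln d)$ as $d\to\infty$. At large degree, both parts gain a factor of two over the bounds of Shearer \cite{She} and Molloy \cite{Mol} for triangle-free graphs. Local algorithms cannot provide this gain, since on random regular graphs they reach asymptotically only half of $\rho_d$ \cite{RV}.

\subsection{Range of validity}

Positive semidefiniteness enters only through Lemma~\ref{lem:interp}, but it is essential there. The lattice glass models of \cite{Riv04} with $\ell\geq1$ are not repulsive in our sense, and we prove nothing about them. The constant $\delta(\epsilon)$ given by the proof is very small, so we obtain the speed $N\ln N$ but not the rate function at that speed. Nor do we compute the Erd\H{o}s-R\'enyi rate between the terminal point and the typical density. Finally, a counting bound does not exclude isolated exceptions, and we do not prove Eq.~(\ref{eq:main}) for every graph of large girth.

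\section{Conclusion}

For the hard-core model and for repulsive models at bounded degree, random regular graphs set the limit of the frustration that can be reached at exponential cost. On a Bethe lattice, the exponential branch of the distribution therefore lies entirely on the side that negative complexities are meant to describe. For the hard-core model on Erd\H{o}s-R\'enyi graphs with a fixed number of edges, the rate on the other side is finite above the convex envelope of the Bethe lattice densities and infinite below it.

This gives one precise form to the link between worst and typical cases proposed in \cite{Riv04}. To produce sparse graphs of large girth that are extensively more frustrated than random regular ones, a construction must give up a positive fraction of the $N\ln N$ entropy of the ensemble. Whether such graphs exist, and whether the same picture holds without repulsion, are the natural next questions.

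\appendix

\section{Appendix: Convexity at large degree}

We prove Eq.~(\ref{eq:exposed}). For real $t\geq1$, put
\begin{equation}
R(t)=\inf_{\lambda>1,\ 0\leq u\leq1}\frac{\ln\big(1+(\lambda-1)(1-u)^t\big)-\frac t2\ln\big(1-(1-\lambda^{-1})u^2\big)}{\ln\lambda}\ \geq0.
\end{equation}
This is the one-step replica symmetry breaking prediction. Ding, Sly and Sun \cite{DSS} proved that it equals $\rho_d$ for all large integers $d$. The identity $\rho_d=R(d)$ is stated in this form, and extended to all $d\geq20$, in \cite[Theorem~1.1]{CH}. It is used only for Theorem~\ref{th:ER}(c).

The function $R$ is definable in the real field with exponentiation, which is o-minimal by Wilkie's theorem \cite{Wil}. On some half-line $[t_0,\infty)$ it is therefore $C^2$, and each of $R'$ and $R''$ is positive, negative or zero throughout \cite{vdD}. At large integers, $R$ is positive and tends to zero. Hence $R'<0$ on this half-line. If $R''\leq0$ there, $R$ would become negative. So $R''>0$.

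Let $d\geq2t_0$, and let $\tau(t)=\rho_d+R'(d)(t-d)$ be the tangent at $d$. We may take $t_0$ so large that $\rho_k=R(k)$ for integers $k\geq t_0$. Strict convexity then gives $\rho_k>\tau(k)$ for all such $k\neq d$. For $k<t_0$, convexity gives
\[
\tau(k)\leq R(d)+d\,|R'(d)|\leq R(d)+2R(d/2).
\]
The right side tends to zero, while $\rho_k\geq1/(k+1)$. For large $d$, we thus have $\rho_k>\tau(k)$ for every $k\neq d$. The ratio $(\rho_k-\tau(k))/|k-d|$ is positive and tends to $|R'(d)|>0$ as $k\to\infty$. Its infimum $b$ is therefore positive, which proves Eq.~(\ref{eq:exposed}) with $s=R'(d)$.

\end{document}
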